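# UNBIASED ESTIMATION OF THE RISK AFTER VARIABLE SELECTION WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

In a normal linear regression model with unknown variance, a fixed full-rank design and more observations than regressors, we ask which estimators of the mean have a mean squared error that can be estimated without bias. A necessary and sufficient condition is given for all estimators with finite risk, continuous or not, together with a formula for the unbiased estimator. For least squares after forward selection by $\log\mathrm{RSS}+\lambda\times(\text{model size})$, which includes AIC and BIC, an unbiased estimator exists if and only if every partial correlation of the regressors is at most $\tanh(\lambda/2)$ in absolute value. For all-subsets selection by $C_p$, it exists if and only if the regressors are orthogonal. For all-subsets AIC and BIC, a bound on canonical correlations is sufficient, and it is also necessary once the sample size exceeds a bound depending only on the number of regressors. By contrast, an unbiased estimator exists for almost every design when cross-validation chooses from a fixed finite list of subsets and lasso penalties, provided that no training set has fewer observations than regressors.

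*Key words and phrases:* AIC, cross-validation, degrees of freedom, discontinuous estimator, forward selection, integral inequality, lasso, linear regression model, Stein identity, unbiased estimator of risk.

## 1. Introduction

The unbiased estimator of risk of Stein (1981), and its unknown-variance version in Efron and Morris (1976), are obtained by differentiating the estimator under study. Estimators produced by variable selection have jumps, and several substitutes have been developed for them. Breiman (1992) and Ye (1998) approximated the risk by perturbing the data. Tibshirani (2015) and Mikkelsen and Hansen (2018) added to Stein's formula a boundary term, which depends on the unknown parameters. Tibshirani and Rosset (2019) bounded the bias caused by tuning with $C_p$ and estimated it by the bootstrap. Tian (2020) and Oliveira, Lei and Tibshirani (2021) obtained exact unbiasedness for procedures applied to data with added noise. Our concern is exact unbiasedness for the original procedure.

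Let $y\sim\mathcal N_N(Z\beta,\sigma^2I_N)$, where $Z=(z_1,\dots,z_p)$ is a fixed matrix of rank $p$ and $n=N-p\ge1$. Choosing orthonormal coordinates in the column space of $Z$ and in its orthogonal complement, we identify $y$ with an independent pair
$$X\sim\mathcal N_p(\theta,\sigma^2I_p),\qquad U\sim\mathcal N_n(0,\sigma^2I_n).$$
Put $S=\|U\|^2$ and $\omega=(\theta,\sigma^2)$. For an estimator $\delta=\delta(X,U)$, the mean squared error $\mathrm{MSE}(\omega,\delta)=E_\omega\|\delta-\theta\|^2$ is assumed finite for all $\omega$. We call it *estimable* if it is the expectation of one integrable statistic for all $\omega$.

Our starting point is a result of Kubokawa (2009). Let $p\ge3$ and $\delta=(1-\psi(W)/W)X$, where $W=\|X\|^2/S$ and $\psi$ is bounded and nonnegative. His Theorem 1 can be written as
$$\mathrm{MSE}(\omega,\delta)=E\Big[\frac{pS}{n}+\frac SW\,\mathcal I(W)\Big],\qquad \mathcal I(w)=\psi^2(w)+2\psi(w)-(n+p)\int_0^1z^{n/2}\psi(w/z)\,dz.\tag{1.1}$$
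He used it to deduce minimaxity from the integral inequality $\mathcal I\le0$. But (1.1) also says that the MSE is estimable however discontinuous $\psi$ may be. This raises the question of which jumps are compatible with estimability, and whether the jumps of variable selection are among them.

In Section 2, we characterize estimability. For semialgebraic estimators of polynomial growth, the only obstruction is a jump across a surface whose position does not depend on the residual $U$. Closed formulas follow for several discontinuous estimators. For weakly differentiable estimators, Stein-type identities with a residual vector are well developed (Fourdrinier and Wells (2012), Boisbunon *et al.* (2014), Fourdrinier, Strawderman and Wells (2018)), and no novelty is claimed for our formula in that case.

In Section 3, we turn the characterization into conditions on the design. The answer is complete for forward selection with nondecreasing entry thresholds and for all-subsets $C_p$. For instance, the MSE after forward selection by AIC is estimable exactly when no partial correlation exceeds $\tanh(1/N)$ in absolute value. For all-subsets AIC and BIC the answer is complete when $p\le3$ or when $N$ is large enough in terms of $p$. In the remaining cases we obtain a necessary condition and a sufficient condition, but not the exact boundary.

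In Section 4, we show that cross-validation over a fixed finite list of subsets and lasso penalties, with training sets of size at least $p$, gives an estimable MSE for almost every design.

## 2. Conditions for the Estimability

### 2.1. Averaging over smaller residuals

Let $B_s=\{v\in\mathbb R^n:\|v\|^2\le s\}$, with volume $|B_s|$, and define
$$\bar\delta(x,s)=\frac1{|B_s|}\int_{B_s}\delta(x,v)\,dv .$$

**Theorem 1.** *The MSE of $\delta$ is estimable if and only if the distributional divergence $\operatorname{div}_x\bar\delta$ on $\mathbb R^p\times(0,\infty)$ is a function $d(x,s)$ with $E_\omega[S|d(X,S)|]<\infty$ for all $\omega$. In that case*
$$\widehat M=\|\delta-X\|^2+\frac Sn\{2d(X,S)-p\}\tag{2.1}$$
*is unbiased, and all unbiased estimators have the same conditional expectation given $(X,S)$.*

**Proof.** Put $\mathrm{Cov}(\omega)=E[\delta^t(X-\theta)]$. Then
$$\mathrm{MSE}(\omega,\delta)=E\big[\|\delta-X\|^2-pS/n\big]+2\,\mathrm{Cov}(\omega).$$
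Since $(X,S)$ is sufficient, the MSE is estimable if and only if $\mathrm{Cov}(\omega)$ has an unbiased estimator of the form $(S/n)d(X,S)$ for some function $d$.

Let $G=|B_s|\bar\delta$ and $\varphi(x,s)=(2\pi\sigma^2)^{-N/2}\exp\{-(\|x-\theta\|^2+s)/(2\sigma^2)\}$. The density of $(X,U)$ is
$$\varphi(x,\|u\|^2)=\frac1{2\sigma^2}\int_{\|u\|^2}^\infty\varphi(x,s)\,ds.\tag{2.2}$$
Hence $(1+\|x\|)\|G\|\varphi$ is integrable, and Fubini's theorem gives $\mathrm{Cov}(\omega)=-\frac12\iint G^t\nabla_x\varphi\,dx\,ds$. Since $s\,d|B_s|/ds=(n/2)|B_s|$, we also have
$$E[(S/n)d(X,S)]=\frac12\iint|B_s|\,d(x,s)\,\varphi\,dx\,ds.\tag{2.3}$$
Thus an integrable statistic $(S/n)d(X,S)$ is unbiased for $\mathrm{Cov}(\omega)$ if and only if
$$\iint\big\{|B_s|\,d(x,s)\,\varphi+G^t\nabla_x\varphi\big\}\,dx\,ds=0\quad\text{for all }\omega.\tag{2.4}$$

If $d=\operatorname{div}_x\bar\delta$, this equality holds with $\varphi$ multiplied by a smooth compactly supported cutoff. Removing the cutoff by dominated convergence gives (2.4).

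Conversely, assume (2.4) and fix $\sigma$. Then
$$\iint\big\{|B_s|\,d(x,s)\,h(x)+G^t\nabla h(x)\big\}e^{-s/(2\sigma^2)}\,dx\,ds=0\tag{2.5}$$
for $h(x)=\exp\{\xi^tx-\|x\|^2/(2\sigma^2)\}$ and all $\xi\in\mathbb R^p$. The integrals converge absolutely for every real $\xi$, so the left side is entire in $\xi$ and vanishes for imaginary $\xi$ too. Fourier inversion of $h(x)e^{\|x\|^2/(2\sigma^2)}$ extends (2.5) to all $h\in C_c^\infty(\mathbb R^p)$.

Now fix such an $h$ and vary $\sigma$. By uniqueness of the Laplace transform, the integral over $x$ in (2.5) vanishes for almost every $s$. Therefore $\operatorname{div}_xG=|B_s|d$, that is, $\operatorname{div}_x\bar\delta=d$. The last assertion follows from the completeness of $(X,S)$. ■

For Kubokawa's estimators, $\bar\delta=\{1-\frac n{2w}\int_0^1z^{n/2}\psi(w/z)dz\}x$, and (2.1) is the statistic in (1.1).

Formula (2.1) does not depend on normality. For fixed $\theta$, the quantity $\|X-\theta\|^2+S$ is complete and sufficient for $\sigma^2$, so $\widehat M-\|\delta-\theta\|^2$ has mean zero on almost every sphere centered at $(\theta,0)$. Hence $\widehat M$ stays unbiased under any spherically symmetric error density for which it and the loss are integrable.

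Also, (2.2) and (2.3) give $\sigma^2E[T]=E[(S/n)\bar T]$ for any integrable statistic $T$, where $\bar T$ is defined like $\bar\delta$. So every nonexistence result below applies to the invariant risk $\mathrm{MSE}/\sigma^2$ as well.

### 2.2. A condition on the jumps

We call $\delta$ *tame* if it is semialgebraic and $\|\delta(y)\|$ is bounded by a polynomial in $\|y\|$. All the procedures below are tame, ties being broken by a fixed order. We use three standard facts, the first two from van den Dries (1998, Chapters 3 and 7) and the third from Ambrosio, Fusco and Pallara (2000, Lemma 3.76).

(F1) For a real semialgebraic function on $\mathbb R^N$, every line splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.

(F2) A semialgebraic function is $C^1$ outside the zero set of some nonzero polynomial.

(F3) The derivative of a function of locally bounded variation on $\mathbb R^N$ gives no mass to sets of $(N-1)$-dimensional Hausdorff measure zero.

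Let $\Gamma\subset\mathbb R^p$ be a piece of smooth hypersurface (a point if $p=1$) with unit normal $\nu=\nu(x)$. For $x\in\Gamma$, define the normal jump
$$\Delta(x,u)=\lim_{t\downarrow0}\nu^t\{\delta(x+t\nu,u)-\delta(x-t\nu,u)\},$$
which exists by (F1).

**Theorem 2.** *The MSE of a tame estimator is estimable if and only if, for every such $\Gamma$ and every $s>0$,*
$$\int_{B_s}\Delta(x,u)\,du=0\quad\text{for almost every }x\in\Gamma,\tag{2.6}$$
*with respect to the surface measure.*

**Proof.** By (F1), the variation of $\delta$ along any segment in the ball $\|y\|\le r$ is bounded by a polynomial in $r$. Integrating over lines parallel to the axes shows that $\delta$ has locally bounded variation. It also shows that $\mu=\operatorname{div}_x\delta$ is a signed Radon measure on $\mathbb R^N$ whose total variation grows at most polynomially.

Put $\mu_s(dx)=\mu(dx\times B_s)$. Testing $\mu$ against $\int_{\|u\|^2}^\infty h(x,s)ds$ for $h\in C_c^\infty(\mathbb R^p\times(0,\infty))$ gives
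$$\operatorname{div}_xG=\mu_s(dx)\,ds.$$
By (2.2), $\varphi$ is integrable against the total variation of this measure. So, by Theorem 1, the MSE is estimable if and only if $\mu_s(dx)ds$ is absolutely continuous.

Let $t(x)$ be the signed distance to $\Gamma$, defined locally, and take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. Test $\mu$ against $h(x,u)\chi(t(x)/\varepsilon)$, where $h$ is smooth with small support, and let $\varepsilon\to0$. Dominated convergence shows that the restriction of $\mu$ to $\Gamma\times\mathbb R^n$ has density $\Delta$ with respect to surface measure. The restriction of $\mu_s$ to $\Gamma$ therefore has the left side of (2.6) as its density. This density is continuous in $s$, so (2.6) is necessary.

For sufficiency, take a polynomial $f$ as in (F2) for all components of $\delta$, and let $\Gamma_0=\{x:f(x,\cdot)\equiv0\}$. This proper algebraic set is covered by countably many pieces of smooth hypersurface. Hence $\mu_s$ vanishes on $\Gamma_0$ by (2.6).

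If $x\notin\Gamma_0$ and $f(x,u)=0$, then some derivative $f_1$ of $f$ in $u$, possibly $f$ itself, satisfies $f_1=0$ and $\partial f_1/\partial u_l\ne0$ at $(x,u)$ for some $l$. Such points are thus covered by countably many smooth graphs, each expressing some $u_l$ through $x$ and the other coordinates of $u$. Let $O\subset\mathbb R^p\setminus\Gamma_0$ be a Borel null set. Then $O\times\mathbb R^n$ meets each graph in a set of surface measure zero. By (F3) on $\{f=0\}$ and (F2) elsewhere, $|\mu|(O\times\mathbb R^n)=0$. Therefore every $\mu_s$ is absolutely continuous, and so is $\mu_s(dx)ds$. ■

**Proposition 1.** *Let $\delta$ be tame.*

(a) *If, for every $x$, $\delta$ is continuous at $(x,u)$ for almost every $u$, then its MSE is estimable.*

(b) *Let $P$ and $Q$ be orthogonal projections with $\|Px_0\|=\|Qx_0\|$ and $Px_0\ne Qx_0$. Suppose that $\delta$ is a function of $(x,s)$ which, near a point $(x_0,s_0)$ with $s_0>0$, equals the longer of $Px$ and $Qx$ whenever their lengths differ. Then its MSE is not estimable.*

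**Proof.** In (a), $\Delta(x,u)=0$ for almost every $u$. In (b), the set $\Gamma=\{\|Px\|=\|Qx\|\}$ is smooth near $x_0$, with normal direction $(P-Q)x$. There $\Delta=\|(P-Q)x\|>0$ whenever $\|u\|^2$ is near $s_0$. The integral in (2.6) is then strictly increasing in $s$ near $s_0$, so (2.6) fails. ■

### 2.3. Explicit formulas in simple examples

**Example 1 (Preliminary tests).** Suppose that the outcomes of finitely many $F$-tests decide which linear estimator is used. For fixed $x$, an $F$-statistic equals a positive critical value for at most one $s$. By Proposition 1(a), the MSE is estimable for every design.

For hard thresholding, let $\delta_j=X_j1(|T_j|>c)$ with $T_j=X_j/\sqrt{S/n}$ and $c>0$. Then $\bar\delta_j=X_j\min\{1,(|T_j|/c)^n\}$, and
$$d=\sum_{j=1}^p\big\{1(|T_j|>c)+(n+1)(|T_j|/c)^n\,1(|T_j|\le c)\big\}.$$
If $|X_j|$ is compared with a positive constant instead, (2.6) fails and no unbiased estimator exists.

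Exactness has a price in variance. For fixed $\omega$ and $c$, a summand above is of order $n$ on an event with probability of order $1/n$. The second moment of $d$ therefore grows at least linearly in $n$. ■

**Example 2 (Tuned linear estimators).** Let $\delta=H_{\hat a}X$, where $\hat a$ minimizes $Q_a(X)+b_aS$ over a finite set, the $Q_a$ are quadratic forms, and the $b_a$ are distinct. This covers $C_p$ and generalized cross-validation over a grid of ridge penalties, and AIC and BIC over nested models. For fixed $x$, two candidates tie for at most one $s$, so Proposition 1(a) applies.

As $t$ increases from $0$ to $S$, let the minimizer of $Q_a(X)+b_at$ change from $a_l$ to $a_l'$ at $t_l=(Q_{a_l'}-Q_{a_l})(X)/(b_{a_l}-b_{a_l'})$. Put $D_l=H_{a_l}-H_{a_l'}$. Then $\bar\delta=H_{\hat a}X+\sum_l(t_l/S)^{n/2}D_lX$. Differentiating on an open set of full measure gives
$$d=\operatorname{tr}H_{\hat a}+\sum_l\Big(\frac{t_l}S\Big)^{n/2}\Big\{\operatorname{tr}D_l+\frac n{2t_l}(\nabla t_l)^tD_lX\Big\}.$$
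This is an exact correction for tuning, the unknown-variance counterpart of the problem studied by Tibshirani and Rosset (2019). ■

**Example 3 (Refitted lasso).** Let $\eta_\tau$ be the lasso fit with penalty $\tau$, and let $A(\tau)$ be its active set. Write $P_A$ for the projection on the span of $\{z_j:j\in A\}$. Consider $\delta=P_{A(\tau)}X$ with $\tau=c\sqrt{S/n}$, $c>0$.

The fit $\eta_\tau$ is continuous and piecewise linear in $(x,\tau)$. Almost everywhere, $P_{A(\tau)}x=\eta_\tau-\tau\partial_\tau\eta_\tau$ and $\operatorname{div}_x\eta_\tau=|A(\tau)|$. Integration by parts gives $\bar\delta=n(n+1)\int_0^1z^{n-1}\eta_{z\tau}dz-n\eta_\tau$, which is Lipschitz in $x$. By Theorem 1, the MSE is estimable for every design, with
$$d=n(n+1)\int_0^1z^{n-1}|A(z\tau)|\,dz-n|A(\tau)|.$$
Only the lasso path is needed. The formula can also be deduced from Theorem 3.2 of Mikkelsen and Hansen (2018), which gives the degrees of freedom at fixed $\tau$ as $(1-\tau\partial_\tau)E|A(\tau)|$. They approximated this derivative by kernel smoothing. ■

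## 3. Forward and All-Subsets Selection

In this section $\delta=P_{\hat A}X$ for a selected set $\hat A\subset\{1,\dots,p\}$. Write $R(A)=s+\|x-P_Ax\|^2$ for the residual sum of squares, and $A+j$ for $A\cup\{j\}$.

Given a set $C$, let $e_l$ be the unit vector along $z_l-P_Cz_l$ for $l\notin C$. The partial correlations are $\rho_{ij\cdot C}=e_i^te_j$. For disjoint $C,I,J$, let $\kappa(I,J|C)$ be the largest canonical correlation between the spans of $\{e_i\}_{i\in I}$ and $\{e_j\}_{j\in J}$. Since $Z$ has full rank, all these numbers are less than one in absolute value. Changing the signs of regressors does not affect the procedures.

### 3.1. Forward selection

Fix $1>q_0\ge q_1\ge\dots\ge q_{p-1}>0$. Call $j\notin A$ *eligible* at $A$ if $R(A+j)<q_{|A|}R(A)$. Thus $1-q_{|A|}$ is the entry threshold for the squared partial correlation with the response. Forward selection starts from the empty set, repeatedly adds the eligible variable with the smallest $R(A+j)$, and stops when none is eligible.

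Taking $q_k=e^{-\lambda}$ gives AIC for $\lambda=2/N$ and BIC for $\lambda=(\log N)/N$. A fixed $F$-to-enter value $F$ corresponds to $q_k=\{1+F/(N-k-1)\}^{-1}$.

The following lemma produces ties between two variables.

**Lemma 1.** *Let $C=\{c_1,\dots,c_k\}$ with $k\le p-2$. Let distinct $i,j\notin C$ maximize $|\rho_{ij\cdot C}|$, with signs chosen so that $\rho=\rho_{ij\cdot C}\ge0$. Fix $s>0$ and put*
$$r=s+1-\rho^2,\qquad x=\sum_{h=1}^kL^{k+1-h}z_{c_h}+e_i+e_j.$$

(a) *$R(C)=r+(1+\rho)^2$, $R(C+i)=R(C+j)=r$, and $R(C+l)>r$ for all other $l\notin C$. Also $P_{C+i}x\ne P_{C+j}x$.*

(b) *As $L\to\infty$, $R(A)\to\infty$ for every $A\not\supset C$.*

(c) *For large $L$, forward selection first adds $c_1,\dots,c_k$, each being the unique best eligible variable at its step.*

**Proof.** We have $x-P_Cx=e_i+e_j$ and $e_i^tx=e_j^tx=1+\rho$, while $|e_l^tx|\le2\rho<1+\rho$ for other $l$. This gives (a). Part (b) follows from the linear independence of the regressors.

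After $c_1,\dots,c_{h-1}$ have been added, the direction of the residual of $y$ converges, as $L\to\infty$, to that of the residual of $z_{c_h}$. Adding $c_h$ therefore multiplies $R$ by a factor tending to zero. For any other variable the factor has a positive limit. This gives (c). ■

**Theorem 3.** *The MSE after forward selection is estimable if and only if*
$$\frac{1+|\rho_{ij\cdot C}|}{1-|\rho_{ij\cdot C}|}\le\frac{1-q_k}{q_k(1-q_{k+1})},\qquad k=|C|,\tag{3.1}$$
*for all $C$ and all distinct $i,j\notin C$. When $q_k=e^{-\lambda}$ for all $k$, this condition is $|\rho_{ij\cdot C}|\le\tanh(\lambda/2)$.*

**Proof.** If (3.1) fails for some $C$, it fails for the pair in Lemma 1. We can then choose $r$ with
$$\frac{1-\rho^2}{1-q_{k+1}}<r<\frac{q_k(1+\rho)^2}{1-q_k}.$$
With $s=r-(1-\rho^2)$, these inequalities say that
$$s>q_{k+1}r\quad\text{and}\quad r<q_kR(C).\tag{3.2}$$
For large $L$, and in a neighborhood of $(x,s)$, the procedure reaches $C$ and adds the better of $i$ and $j$. It then stops, because $R(A)\ge s$ for every $A$. By Proposition 1(b), the MSE is not estimable.

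Now assume (3.1), and let $s>0$. We claim that if distinct $i$ and $j$ are both eligible at $C$, then each stays eligible after the other is added. Put $\rho=|\rho_{ij\cdot C}|$, and write
$$R(C+i)=(1-a^2)R(C),\qquad R(C+j)=(1-b^2)R(C),$$
where we may assume $1>a\ge b>0$. Eligibility gives $b^2>1-q_k$. Since $q_{k+1}\le q_k$, the right side of (3.1) is at most $1/q_k$. Hence $\rho\le(1-q_k)/(1+q_k)<b^2$.

The function $t\mapsto(b-\rho t)/\sqrt{1-t^2}$ has derivative $(bt-\rho)(1-t^2)^{-3/2}$, so it is positive and increasing on $[b,1)$. The recursion formula for partial correlations now gives
$$1-\frac{R(C+i+j)}{R(C+i)}\ge\frac{(b-\rho a)^2}{(1-\rho^2)(1-a^2)}\ge\frac{1-\rho}{1+\rho}\cdot\frac{b^2}{1-b^2}>\frac{1-\rho}{1+\rho}\cdot\frac{1-q_k}{q_k}\ge1-q_{k+1}.$$
Thus $R(C+i+j)<q_{k+1}R(C+i)\le q_{k+1}R(C+j)$, which proves the claim.

It follows, by the confluence argument of Newman (1942), that all maximal sequences of eligible additions from $C$ end at one set $\mathcal F(C)$. Indeed, by downward induction on $|C|$, two different first steps $i$ and $j$ satisfy $\mathcal F(C+i)=\mathcal F(C+i+j)=\mathcal F(C+j)$.

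Therefore $\hat A=\mathcal F(\emptyset)$ does not depend on the comparisons between eligible variables. It is determined by the finitely many $F$-tests $R(A+j)<q_{|A|}R(A)$, and Example 1 shows that the MSE is estimable. ■

### 3.2. All-subsets selection

We begin with Mallows' criterion, which is the case $c=2/n$ below.

**Proposition 2.** *Let $\hat A$ minimize $R(A)+c|A|S$ over all subsets, where $c>0$. Then the MSE is estimable if and only if the columns of $Z$ are orthogonal.*

**Proof.** For orthogonal columns the procedure is the hard thresholding of Example 1. Otherwise, apply Lemma 1 with $C=\emptyset$. Since $\rho>0$, we can choose $s$ with $1-\rho^2<cs<(1+\rho)^2$. Then $\{i\}$ and $\{j\}$ are the only minimizers, and Proposition 1(b) applies. ■

For AIC and BIC, some correlation is allowed.

**Theorem 4.** *Let $\hat A$ minimize $\log R(A)+\lambda|A|$ over all subsets, where $\lambda>0$. Consider the condition*
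$$\kappa(I,J|C)\le\tanh(m\lambda/2)\quad\text{for all disjoint }C,I,J\text{ with }|I|=|J|=m\ge1.\tag{3.3}$$

(a) *If (3.3) holds, the MSE is estimable.*

(b) *If the MSE is estimable, (3.3) holds for $m=1$. In particular, (3.3) is necessary and sufficient when $p\le3$.*

(c) *There is a number $\lambda_p>0$, depending only on $p$, such that (3.3) is necessary and sufficient whenever $\lambda<\lambda_p$.*

**Proof.** (a) For fixed $x$, two sets of different sizes tie for at most one $s$. By Proposition 1(a), it suffices to show that the minimizer is unique for every other $s>0$.

Suppose that $A\ne A'$ are minimizers, necessarily of the same size. Put $r=R(A)=R(A')$, $C=A\cap A'$, $m=|A\setminus C|$ and $t=\tanh(m\lambda/2)$. Then
$$R(C)>e^{m\lambda}r,\qquad R(A\cup A')>e^{-m\lambda}r.$$
The sum of the projections on two subspaces with largest canonical correlation $\kappa$ has norm $1+\kappa$. So (3.3) gives $2\{R(C)-r\}\le(1+t)\{R(C)-R(A\cup A')\}$. Consequently
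$$2r\ge(1-t)R(C)+(1+t)R(A\cup A')>\{(1-t)e^{m\lambda}+(1+t)e^{-m\lambda}\}r=2r,$$
a contradiction.

(b) If (3.3) fails for $m=1$, use Lemma 1 and choose $s$ so that (3.2) holds with $q_k=q_{k+1}=e^{-\lambda}$. For large $L$, the only minimizers are $C+i$ and $C+j$, and Proposition 1(b) applies.

(c) Put $\zeta=\lambda/2$. Throughout this part, $\zeta$ is small in terms of $p$, and the constants in $O(\cdot)$ depend only on $p$. By (b), we may assume that every partial correlation is at most $\zeta$ in absolute value. Suppose that $\kappa=\kappa(I,J|C)>\tanh(m\zeta)$. We first show that this nearly determines the correlations within $I\cup J$, and then construct a tie between $C\cup I$ and $C\cup J$.

Let $\Lambda_{ll'}=e_l^te_{l'}$ for $l\ne l'$, and $\Lambda_{ll}=0$. Expanding the Schur complement gives, for $D$ disjoint from $C\cup\{i,j\}$,
$$\rho_{ij\cdot C\cup D}=\Lambda_{ij}-\sum_{l\in D}\Lambda_{il}\Lambda_{lj}+O(\zeta^3).\tag{3.4}$$
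For $i\in I$ and $j\in J$, denote this partial correlation by $\Lambda'_{ij}$ when $D=(I\cup J)\setminus\{i,j\}$. The number $\kappa$ is the operator norm of
$$K=(\mathrm{Id}+\Lambda_{II})^{-1/2}\Lambda_{IJ}(\mathrm{Id}+\Lambda_{JJ})^{-1/2}.$$
Expanding the square roots and using (3.4), we get
$$K_{ij}=\tfrac12(\Lambda_{ij}+\Lambda'_{ij})+O(\zeta^3).\tag{3.5}$$

Thus $|K_{ij}|\le\zeta+O(\zeta^3)$, whereas $\sum K_{ij}^2\ge\kappa^2\ge m^2\zeta^2-O(\zeta^4)$. It follows that $K=\zeta\Sigma+O(\zeta^3)$, where $\Sigma$ has entries $\pm1$ and norm at least $m-O(\zeta^2)$. There are finitely many sign matrices, so for small $\zeta$ the norm of $\Sigma$ equals its Frobenius norm $m$. Hence $\Sigma$ has rank one. After changing signs of regressors, all its entries are $1$.

Since $\Lambda_{ij}$ and $\Lambda'_{ij}$ are at most $\zeta$, (3.5) shows that both equal $\zeta+O(\zeta^3)$. By (3.4),
$$\sum_{l\in I\cup J}\Lambda_{il}\Lambda_{lj}=O(\zeta^3).$$
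Taking $D=\{l\}$ in (3.4) shows that each term of this sum is at least $-O(\zeta^3)$. So each term is $O(\zeta^3)$, and we have obtained
$$\Lambda_{ij}=\zeta+O(\zeta^3)\quad(i\in I,\ j\in J),\qquad\Lambda_{II}=O(\zeta^2),\qquad\Lambda_{JJ}=O(\zeta^2).\tag{3.6}$$

The largest singular value of $\Sigma$ is simple. Therefore the first canonical vectors, normalized to squared length $m$, can be taken as
$$v_I=\sum_{i\in I}e_i+O(\zeta^2),\qquad v_J=\sum_{j\in J}e_j+O(\zeta^2).$$
Put $x=L\sum_{l\in C}z_l+(v_I+v_J)/(1+\kappa)$. Its projections on the spans of $\{e_i\}_{i\in I}$ and $\{e_j\}_{j\in J}$ are exactly $v_I$ and $v_J$.

Let $g(D)=R(C)-R(C\cup D)$ for $D$ disjoint from $C$. Then $g(I)=g(J)=m$ and $g(I\cup J)=2m/(1+\kappa)$. Moreover $e_l^tx=1+O(\zeta^2)$ for $l\in I\cup J$, and $e_l^tx=O(\zeta)$ for the other $l\notin C$. If $D$ has $m_1$ elements in $I$, $m_2$ in $J$ and $m_3$ elsewhere, (3.6) gives
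$$g(D)=m_1+m_2-2m_1m_2\zeta+O(\zeta^2).\tag{3.7}$$

Because $\kappa>\tanh(m\zeta)$, the interval
$$\frac{m(1-\kappa)}{(1+\kappa)(1-e^{-m\lambda})}<r<\frac m{e^{m\lambda}-1}\tag{3.8}$$
is nonempty. Choose $r$ in it within $\zeta$ of the upper end, so that $1/r=2\zeta\{1+m\zeta+O(\zeta^2)\}$. Put $s=r-m(1-\kappa)/(1+\kappa)>0$. Then $R(C\cup I)=R(C\cup J)=r$, and (3.8) says that these two sets are strictly better than $C\cup I\cup J$ and $C$.

By (3.7), the criterion at $C\cup D$ exceeds that at $C\cup I$ by
$$\log\Big(1+\frac{m-g(D)}r\Big)+2\zeta(|D|-m)=2\zeta m_3+2\zeta^2\{m_1(m-m_1)+m_2(m-m_2)\}+O(\zeta^3).$$
For small $\zeta$ this is positive for every $D$ other than $\emptyset$, $I$, $J$ and $I\cup J$. Sets not containing $C$ are excluded by taking $L$ large. So $C\cup I$ and $C\cup J$ are the only minimizers. Their fits differ by $v_I-v_J\ne0$, and Proposition 1(b) shows that the MSE is not estimable. ■

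For fixed $p$, part (c) covers AIC and BIC for all sufficiently large $N$, uniformly in the design. The conditions with $m\ge2$ cannot be omitted, as the next example shows.

**Example 4 (Four regressors).** Let $\lambda$ be small, $\rho=\tanh(\lambda/2)$ and $\kappa=\tanh\lambda$. Take unit vectors $v_1,\dots,v_4$ which are orthogonal except that $v_1^tv_3=\kappa$. Put
$$z_1,z_2=\sqrt a\,v_1\pm\sqrt{1-a}\,v_2,\qquad z_3,z_4=\sqrt b\,v_3\pm\sqrt{1-b}\,v_4 .$$
The correlations are invariant under $1\leftrightarrow2$ and under $3\leftrightarrow4$. We have $\kappa(\{1,2\},\{3,4\}|\emptyset)=\kappa$ and
$$\rho_{13}^2=\kappa^2ab,\qquad\rho_{13\cdot24}^2=\kappa^2F(a)F(b),\qquad F(a)=\frac{1-a}{1-\kappa^2a}.$$
At $a=b=\rho/\kappa$, both squared correlations equal $\rho^2$. Also $\rho_{13\cdot2}^2=\rho_{13\cdot4}^2=\rho^2/(1+\rho^2)$, and all partial correlations of the pairs $(1,2)$ and $(3,4)$ are $O(\rho^2)$.

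Since $\log F(e^t)$ is strictly concave, moving $a$ and $b$ slightly apart with $ab$ fixed makes $|\rho_{13\cdot24}|<\rho$. A still smaller decrease of $a$ makes every absolute partial correlation less than $\rho$. We can then raise $\kappa$ slightly above $\tanh\lambda$. For the resulting design, the MSE is estimable after forward selection but not after all-subsets selection by the same criterion. ■

## 4. Selection by Cross-Validation

The obstruction in Section 3 arises because the residual cancels when two models of the same size are compared. We now show that it generically does not cancel in cross-validation.

Fix a partition of the observations into at least two folds. Fix also a finite list of candidates $(M,\tau)$, with $M\subset\{1,\dots,p\}$ and $\tau\ge0$, not depending on $y$ or $Z$. The candidate $(M,\tau)$ minimizes $\frac12\|y-Z\beta\|^2+\tau\|\beta\|_1$ over $\beta$ supported on $M$. Cross-validation fits each candidate with each fold deleted in turn and sums the squared prediction errors on the deleted folds. Let $\delta$ be the full-data fit of the candidate with the smallest sum. This includes all-subsets least squares and the lasso tuned over a grid.

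**Theorem 5.** *Assume that the complement of each fold contains at least $p$ observations. Then the MSE of $\delta$ is estimable for Lebesgue almost every $Z\in\mathbb R^{N\times p}$.*

**Proof.** Let the subscript $-k$ denote deletion of fold $k$, and let $V$ be the orthogonal complement of the columns of $Z$. We may assume that every $Z_{-k}$ has rank $p$. By the optimality conditions, each training solution vanishes outside some set $A_k$, on which it equals
$$(Z_{-k,A_k}^tZ_{-k,A_k})^{-1}(Z_{-k,A_k}^ty_{-k}-c_k).$$
Here $c_k$ is $\tau$ times a sign vector, and for $\tau=0$ we take $A_k=M$. The patterns $\pi=(A_k,c_k)_k$ range over a finite set independent of $Z$. For each pattern, the cross-validation score is a polynomial $f_\pi(y)$ of degree at most two.

For $j\notin A$, let $\ell_{k,A,j}(y)$ be the inner product of $y_{-k}$ with the residual of $z_{j,-k}$ on $Z_{-k,A}$. We claim that the following hold for almost every $Z$.

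(i) No linear form $\ell_{k,A,j}$ vanishes identically on $V$.

(ii) If $A_k\ne A_k'$ for some $k$, the quadratic part of $f_\pi-f_{\pi'}$ does not vanish identically on $V$.

(iii) If $\pi\ne\pi'$ but $A_k=A_k'$ for all $k$, so that $f_\pi-f_{\pi'}$ is affine, its linear part does not vanish identically on $V$.

Each instance asserts that a vector or matrix with entries rational in $Z$ is nonzero. So it suffices to find one design for each instance.

Fix $k$ and $j$, and let $i$ belong to fold $k$. Choose the columns other than $z_j$ so that every $p-1$ of their rows are linearly independent. By the assumption on the folds, there is a unit vector $v$ which vanishes on fold $k$ and is orthogonal to these columns. Let $z_j$ be the $i$-th coordinate vector plus $\varepsilon v$.

At $\varepsilon=0$, the matrices $Z$ and $Z_{-l}$ for $l\ne k$ have rank $p$, and $v\in V$. For small $\varepsilon\ne0$, all training matrices have rank $p$, and the projection $v_\varepsilon$ of $v$ on $V$ tends to $v$ as $\varepsilon\to0$. Since $\ell_{k,A,j}(v_\varepsilon)=\varepsilon v^tv_\varepsilon\ne0$, we obtain (i).

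If $j\in A_k$, the coefficient of $z_j$ fitted without fold $k$ is $v^ty/\varepsilon-c_{kj}/\varepsilon^2$, and it enters only the prediction of $y_i$. Every other fitted coefficient, in every fold, is an affine function of $y$ whose coefficients stay bounded as $\varepsilon\to0$. Hence
$$f_\pi(y)=\big\{v^ty/\varepsilon-c_{kj}/\varepsilon^2+a_\pi(y)\big\}^2+b_\pi(y),$$
where $a_\pi$ is affine, $b_\pi$ is quadratic, and both have bounded coefficients. At $y=v_\varepsilon$, the quadratic part of $f_\pi$ is $\varepsilon^{-2}(1+o(1))$ and its linear part is $-2c_{kj}\varepsilon^{-3}+o(\varepsilon^{-3})$. If $j\notin A_k$, all coefficients of $f_\pi$ stay bounded. Choosing $j$ in exactly one of $A_k$ and $A_k'$ proves (ii). Choosing $k$ and $j$ with $c_{kj}\ne c_{kj}'$ proves (iii).

Now let $Z$ satisfy (i)–(iii), and fix $x$. For $\tau>0$, the optimality conditions which determine a pattern are affine inequalities in $y$ whose linear parts are nonzero multiples of the forms $\ell_{k,A,j}$. By (i), for almost every $u$ none holds with equality, so the pattern of every candidate is constant near $(x,u)$.

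By (ii) and (iii), $f_\pi-f_{\pi'}$ is a nonzero polynomial in $u$ whenever $\pi\ne\pi'$. Thus, for almost every $u$, any two candidates have either identical scores near $(x,u)$ or different scores at $(x,u)$. The selected candidate is then locally constant, and its full-data fit is continuous. Proposition 1(a) completes the proof. ■

In particular, for $N>p\ge2$ and almost every design, the MSE of all-subsets regression can be estimated without bias when the subset is chosen by leave-one-out cross-validation, and cannot when it is chosen by $C_p$.
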